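# Nearly Delaunay triangulations of linear size for derivative-free global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
Delaunay-based derivative-free optimization relies on a piecewise-quadratic uncertainty function $e(x)$, built on a triangulation that can have order $N^{\lceil n/2\rceil}$ simplices for $N$ datapoints in $\mathbb R^n$. Alimo, Beyhaghi and Bewley identified the size of this triangulation as the main limitation of the approach, and suggested using triangulations that are only nearly Delaunay. This paper shows what such triangulations can achieve. Let the datapoints lie in a polytope and include its vertices, let $\rho$ be any positive Lipschitz function with $e\le\rho^2$, and let $0<\delta\le1$. (1) Some triangulation with vertices among the datapoints has uncertainty at most $e+\delta\rho^2$ everywhere, and has $O(N)$ simplices. The constant depends only on $n$, $\delta$, the number of facets, the Lipschitz constant and, polylogarithmically, the clearance between the datapoints and the facets not containing them. No assumption is made on the spacing of the data. (2) On the cube, with Lipschitz constant one and clearance at least $\rho/n$, the optimal worst-case number of simplices per datapoint is $(n/\delta)^{(1/2+o(1))n}$ as $n\to\infty$. (3) Linear size is in general impossible for a pointwise relative error when $n\ge3$, and without a clearance condition when $n\ge5$. (4) Given valid error bounds for its surrogates, a modified Δ-DOGS(Ω) algorithm converges globally under nonconvex constraints, using triangulations of linear expected size.

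**Keywords** Response surface methods · Nonconvex constraints · Weighted Delaunay triangulation · Interpolation error

## 1 Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{over}\quad \Omega=\{x\in\Omega_s \mid c_\ell(x)\le0,\ \ell=1,\dots,m\},\tag{1}$$

where the search domain $\Omega_s\subset\mathbb R^n$ is a known convex polytope, usually a box, and $f$ and the $c_\ell$ are smooth, possibly nonconvex, and expensive to evaluate. The Δ-DOGS algorithms [1, 6] interpolate these functions, and model the interpolation error by an uncertainty function defined on a Delaunay triangulation of the datapoints. This choice of triangulation has two consequences:

a. *Accuracy.* Among all triangulations of the datapoints, it gives the smallest uncertainty at every point of the domain [19].

b. *Cost.* It is stored, and one subproblem is solved for each of its simplices. In fixed dimension, $N$ datapoints can give order $N^{\lceil n/2\rceil}$ simplices [22]. This worst case is attained by points on curves, a natural arrangement when equality constraints make $\Omega$ low-dimensional.

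Alimo, Beyhaghi and Bewley [1, Sect. 7] regard the memory cost as the chief obstacle to higher dimensions, and raise the possibility of "nearly" Delaunay triangulations. We ask how much of the cost can be removed while keeping the accuracy, using only points that have already been evaluated.

Earlier approaches to the size of Delaunay triangulations fall into three classes. The first restricts the data. The expected size is linear for uniformly random points in a ball [10], and in $\mathbb R^3$ the size can be bounded in terms of the ratio of the largest to the smallest distance [11]. An optimization algorithm, however, clusters its points deliberately.

The second class introduces new vertices. In fixed dimension, $O(N)$ additional points suffice to make the Delaunay triangulation linear in size [5]. A well-spaced superset of the data has an approximate Delaunay graph with $2^{O(n)}$ edges per point [16]. Convex bodies can be approximated by polytopes with an optimal number of faces when the vertices may be placed freely [2]. In problem (1), each new datapoint costs an evaluation.

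The third class replaces the triangulation by a different object. Approximate Voronoi diagrams [3, 14] and the sparse Delaunay filtration [23] have linear or nearly linear size for arbitrary data, and are the closest in spirit to the present work. They approximate nearest neighbors and persistent homology, respectively, rather than the interpolation error of a triangulation of the domain.

We construct such a triangulation, of linear size, in every dimension and without new vertices. Its uncertainty exceeds the Delaunay uncertainty $e$ by at most $\delta\rho^2$, where $\rho$ is any positive Lipschitz majorant of $\sqrt e$. The permitted error is therefore small wherever the domain is finely resolved. Some datapoints may be omitted as vertices, although interior points in general position can be restored at linear cost. The constant in the size bound depends on the Lipschitz constant and on the clearance of the data from the facets, and we give examples in which linear size fails when either is uncontrolled.

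On the cube, with these two parameters controlled, we determine the worst-case number of simplices per datapoint to be $(n/\delta)^{(1/2+o(1))n}$. If the data consist of the vertices alone, accuracy plays no role, and the question becomes the classical one of triangulating the cube [17], for which Glazyrin [12] proved the lower bound $(n+1)^{(n-1)/2}$. Our subject is general data, where accuracy has a price.

The construction gives the datapoints small random weights. Weights on the scale of the squared local mesh size are used in sliver exudation [7], and an exponentially increasing density of heights underlies the Gaussian–Delaunay tessellation [13]. Counting facets by integration over their hyperplanes goes back to Rényi and Sulanke [20], and volume products of polar regions are used in [2]. The central step here is a bound on the expected sum of the reciprocal volumes of the simplices, which holds for arbitrarily clustered data.

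Section 2 defines nearly Delaunay triangulations and gives the construction. Section 3 analyzes its accuracy and size. Section 4 proves the lower bounds. Section 5 applies the construction to problem (1), and Sect. 6 concludes.

## 2 Triangulation algorithm

### 2.1 Preliminary definitions

Throughout, $n\ge2$, and $\Omega_s$ is an $n$-dimensional convex polytope with $F$ facets. The $j$th facet has outward unit normal $\nu_j$, and $d_j(x)$ is the distance from $x\in\Omega_s$ to its hyperplane. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. The volume $\omega_n=\pi^{n/2}/\Gamma(n/2+1)$ of the unit ball satisfies

$$\omega_n^2\le(2\pi)^n/n!\le(18/n)^n.\tag{2}$$

**Definition 1** A *dataset* is a finite set $S\subset\Omega_s$ that includes the vertices of $\Omega_s$. We write $N=|S|$. A *triangulation on $S$* is a face-to-face triangulation $\mathcal T$ of $\Omega_s$ whose vertices belong to $S$; it need not use every datapoint. Its number of $n$-simplices is $|\mathcal T|$. A *representation* of $x\in\Omega_s$ is a probability vector $\lambda$ on $S$ with $\sum_v\lambda_vv=x$.

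Every representation of $x$ satisfies

$$\sum_v\lambda_v\|v-x\|^2=\sum_v\lambda_v\|v-z\|^2-\|x-z\|^2\qquad\text{for all }z\in\mathbb R^n.\tag{3}$$

**Definition 2** The *uncertainty function* of $\mathcal T$ is

$$e_{\mathcal T}(x)=\sum_v\mu_v\|v-x\|^2,$$

where $\mu$ gives the barycentric coordinates of $x$ in a simplex of $\mathcal T$ containing it. The uncertainty function of a Delaunay triangulation of $S$ is denoted by $e(x)$.

By (3), $e_{\mathcal T}(x)=r^2-\|x-z\|^2$ on a simplex with circumcenter $z$ and circumradius $r$. This is the definition used in [1]. In particular, $e_{\mathcal T}$ is concave on each simplex.

**Property 1** [19] *The value $e(x)$ is the minimum of $\sum_v\lambda_v\|v-x\|^2$ over all representations of $x$. Hence $e\le e_{\mathcal T}$ for every triangulation on $S$.*

This follows from (3), since no datapoint lies inside the circumsphere of a Delaunay simplex. Taking $z$ in (3) to be the center of a cube gives a second fact.

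**Property 2** *A representation of $x$ by the vertices of a cube $Q$ has $\sum_v\lambda_v\|v-x\|^2\le\operatorname{diam}(Q)^2/4$.*

**Definition 3** A *sizing function* for $S$ is a function $\rho:\Omega_s\to(0,\infty)$ that is $\Lambda$-Lipschitz, for some $\Lambda\ge1$, and satisfies $e\le\rho^2$. For $0<\delta\le1$, a triangulation $\mathcal T$ on $S$ is *$\delta$-Delaunay* with respect to $\rho$ if

$$e_{\mathcal T}(x)\le e(x)+\delta\rho(x)^2\qquad\text{for all }x\in\Omega_s.$$

**Remark 1** The least $\Lambda$-Lipschitz sizing function is

$$\rho_\Lambda(x)=\max_{y\in\Omega_s}\left\{\sqrt{e(y)}-\Lambda\|x-y\|\right\}.$$

It is positive even at the datapoints, because $e$ grows to first order along Delaunay edges, and it decreases to $\sqrt e$ as $\Lambda\to\infty$. Since $\max\rho_\Lambda^2=\max e$, a triangulation that is $\delta$-Delaunay with respect to $\rho_\Lambda$ has maximum uncertainty within a factor $1+\delta$ of the least possible. On $[0,1]^n$, the constant $\sqrt n/2$ is a sizing function for every dataset, by Property 2.

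**Definition 4** The dataset has *clearance* $\tau\in(0,1]$ with respect to $\rho$ if, for every $v\in S$ and every $j$, either $d_j(v)=0$ or $d_j(v)\ge\tau\rho(v)$.

Every dataset has some positive clearance. The condition plays a role similar to that of the well-situated sets of [1, 6], although the two conditions are different. It places no restriction on the distances between datapoints.

### 2.2 Randomly weighted triangulations

Give each datapoint $v$ a weight $\xi_v$. Let $\sigma$ be an affinely independent set of $n+1$ datapoints, which we identify with its simplex. There is a unique function

$$q_\sigma(x)=\alpha_\sigma+2\langle z_\sigma,x\rangle-\|x\|^2$$

with $q_\sigma(v)=\xi_v$ at the vertices of $\sigma$. We call $z_\sigma$ the *center* of $\sigma$, and call $\sigma$ *lower* if $q_\sigma(u)<\xi_u$ at every other datapoint $u$.

For all weights outside a finite union of hyperplanes, the lower simplices form a triangulation on $S$. It is the regular triangulation with heights $\|v\|^2+\xi_v$; see [8, Chap. 2].

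Two datapoints are *neighbors*, written $u\sim v$, if

$$\|u-v\|\le16\Lambda\min\{\rho(u),\rho(v)\}.$$

By the Lipschitz condition,

$$u\sim v\quad\Longrightarrow\quad\rho(u)\le17\Lambda^2\rho(v).\tag{4}$$

---

**Algorithm 1** Construction of a $\delta$-Delaunay triangulation from $S$, $\rho$, $\Lambda$ and $\delta$

1. For each $v\in S$, let $N_v$ be the number of its neighbors, including itself, and set
$$\eta_v=\frac{\delta\rho(v)^2}{4\Lambda^2\ln(1+N_v)}.$$
2. Draw independent uniform variables $U_v\in[0,1]$, and set $\xi_v=\eta_v\ln(1+N_vU_v)$.
3. Return the set $\mathcal T$ of lower simplices.

---

The output is almost surely a triangulation on $S$. The weight $\xi_v$ lies in the interval $[0,\delta\rho(v)^2/(4\Lambda^2)]$. On this interval, its distribution function $G_v$ satisfies

$$G_v(t)=\frac{\exp(t/\eta_v)-1}{N_v},\qquad G_v'(t)=\frac{G_v(t)+1/N_v}{\eta_v}.\tag{5}$$

Outside this interval, $G_v'=0$.

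## 3 Accuracy and size analysis

In this section, $\mathcal T$ is the output of Algorithm 1.

**Lemma 1** *Every lower simplex $\sigma$ satisfies $q_\sigma\le e+\delta\rho^2$ on $\Omega_s$, and $0\le e_{\mathcal T}\le q_\sigma$ on $\sigma$. In particular, $\mathcal T$ is $\delta$-Delaunay.*

*Proof* Let $\lambda$ be a representation of $x$ attaining the minimum in Property 1. The function $q_\sigma+\|\cdot\|^2$ is affine, and $q_\sigma(v)\le\xi_v$ on $S$. Hence

$$q_\sigma(x)\le\sum_v\lambda_v(\|v\|^2+\xi_v)-\|x\|^2=e(x)+\sum_v\lambda_v\xi_v.$$

Moreover,

$$\sum_v\lambda_v\rho(v)^2\le2\rho(x)^2+2\Lambda^2e(x)\le4\Lambda^2\rho(x)^2,$$

so $\sum_v\lambda_v\xi_v\le\delta\rho(x)^2$. If $x\in\sigma$ has barycentric coordinates $\mu$, then $q_\sigma(x)=e_{\mathcal T}(x)+\sum_v\mu_v\xi_v\ge e_{\mathcal T}(x)$. □

Call a function $q(x)=\alpha+2\langle z,x\rangle-\|x\|^2$ *admissible* if $q\le2\rho^2$ on $\Omega_s$. Its *cap* is the set $\{x\in\Omega_s\mid q(x)\ge0\}$. By Lemma 1, a lower simplex $\sigma$ has an admissible $q_\sigma$ and is contained in its cap.

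**Lemma 2** *Let $q$ be admissible, with nonempty cap. Let $y$ be the point of $\Omega_s$ nearest to $z$, and put $R=\sqrt{q(y)}$. There are a set $J$ of at most $n$ facets, and numbers $t_j>0$, such that $z=y+\sum_{j\in J}t_j\nu_j$ and every $x$ in the cap satisfies*

$$\|x-y\|^2+2\sum_{j\in J}t_jd_j(x)\le R^2,\qquad R\le8\Lambda\rho(x).\tag{6}$$

*Consequently, any two datapoints in the cap are neighbors.*

*Proof* The point $y$ maximizes $q$ on $\Omega_s$, so $q(y)\ge0$. The vector $z-y$ lies in the normal cone at $y$. By Carathéodory's theorem, it is a positive combination of at most $n$ normals of facets through $y$. For these facets, $\langle\nu_j,y-x\rangle=d_j(x)$. Expanding $q$ about $y$ gives

$$q(x)=R^2-\|x-y\|^2-2\sum_{j\in J}t_jd_j(x),$$

which proves the first inequality.

For the second, let $s=1/(8\Lambda^2)$ and $x'=x+s(y-x)$. By admissibility and concavity, $2\rho(x')^2\ge q(x')\ge sR^2$. Thus $\rho(x')\ge R/(4\Lambda)$. Since $\|x'-x\|\le sR$,

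$$\rho(x)\ge\frac R{4\Lambda}-\Lambda sR=\frac R{8\Lambda}.$$

Finally, two points of the cap are at most $2R$ apart, so two datapoints in it are neighbors. □

For $\eta>0$ and a compact set $Z\subset\mathbb R^n$, let $\mathcal T(\eta,Z)$ consist of the simplices of $\mathcal T$ whose center lies in $Z$ and whose vertices all have $\eta_v\ge\eta$. Put $D_\sigma=n!\operatorname{vol}(\sigma)$.

**Lemma 3** *For every fixed $\eta$ and $Z$,*

$$\mathbb E\sum_{\sigma\in\mathcal T(\eta,Z)}\frac1{D_\sigma}\le3\left(\frac6\eta\right)^n\operatorname{vol}(Z).$$

*Proof* Let $S_\eta=\{v\in S\mid\eta_v\ge\eta\}$, and fix an affinely independent set $\sigma\subset S_\eta$ of $n+1$ points. The map $(\alpha,z)\mapsto(q(v))_{v\in\sigma}$ is an affine bijection with Jacobian $2^nD_\sigma$. Let $\mathcal A$ be the set of pairs $(\alpha,z)$ for which $z\in Z$ and $q$ is admissible. Conditioning on the weights of $\sigma$, and using Lemma 1 to restrict the integral to $\mathcal A$, we obtain

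$$\frac{\mathbb P\{\sigma\in\mathcal T(\eta,Z)\}}{D_\sigma}
=2^n\int_{\mathcal A}\ \prod_{v\in\sigma}G_v'(q(v))\prod_{u\in S\setminus\sigma}\bigl(1-G_u(q(u))\bigr)\,d\alpha\,dz.\tag{7}$$

Define

$$\Psi(\alpha,z)=\sum_{u\in S}G_u(q(u)),\qquad P(\alpha,z)=\sum_{v\in S_\eta}G_v'(q(v)).$$

Since $0\le G_u\le1$, the second product in (7) is at most $\exp(n+1-\Psi)$. The sum of the first product over all choices of $\sigma$ is at most $P^{n+1}/(n+1)!$.

We bound $P$ in two ways. First, $P\le\partial\Psi/\partial\alpha$ almost everywhere. Second, only datapoints in the cap of $q$ contribute to $P$. On $\mathcal A$, these points are mutual neighbors by Lemma 2, so their values of $1/N_v$ sum to at most one. By (5), $P\le(\Psi+1)/\eta$ on $\mathcal A$. The sum of (7) over $\sigma$ is therefore at most

$$\frac{2^n\exp(n+1)}{(n+1)!\,\eta^n}\int_Z\int_{\mathbb R}\exp(-\Psi)(1+\Psi)^n\,\frac{\partial\Psi}{\partial\alpha}\,d\alpha\,dz.$$

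For fixed $z$, the function $\Psi$ is nonnegative, nondecreasing and Lipschitz in $\alpha$. The inner integral is thus at most

$$\int_0^\infty\exp(-s)(1+s)^n\,ds\le\exp(1)\,n!.$$

The lemma follows, since $2^n\exp(n+2)/(n+1)\le3\cdot6^n$ for $n\ge2$. □

The next step uses the Blaschke–Santaló inequality [21]: an origin-symmetric convex body $B$ and its polar $B^\circ$ satisfy $\operatorname{vol}(B)\operatorname{vol}(B^\circ)\le\omega_n^2$.

**Lemma 4** *Let $X$ and $Z$ be fixed nonempty compact convex sets such that $|\langle x-x',z-z'\rangle|\le A$ for all $x,x'\in X$ and $z,z'\in Z$, where $A>0$. The expected number of simplices of $\mathcal T(\eta,Z)$ contained in $X$ is at most $2(38A/\eta)^{n/2}$.*

*Proof* We may assume that $X$ has interior points. Then $Z-Z\subset A\,(X-X)^\circ$, so by (2),

$$\operatorname{vol}(X)\operatorname{vol}(Z)\le A^n\omega_n^2\le(2\pi A)^n/n!.$$

Let $Y$ be the number of simplices in question. Their interiors are disjoint, so $\sum D_\sigma\le n!\operatorname{vol}(X)$. By the Cauchy–Schwarz inequality, $Y^2\le(\sum D_\sigma)(\sum1/D_\sigma)$. Lemma 3 now gives

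$$(\mathbb EY)^2\le\mathbb EY^2\le3(12\pi A/\eta)^n.\qquad\square$$

**Theorem 1** *Let $S$ be a dataset of $N$ points in a polytope with $F$ facets. Let $\rho$ be a $\Lambda$-Lipschitz sizing function, with respect to which $S$ has clearance $\tau$, and let $0<\delta\le1$. Algorithm 1 almost surely returns a $\delta$-Delaunay triangulation on $S$, and*

$$\mathbb E|\mathcal T|\le\Theta^n\left(\frac n\delta\right)^{n/2}N,\qquad
\Theta=C\Lambda^6\,\frac Fn\,\ln\frac{8\Lambda n}\tau.\tag{8}$$

*If $\rho$ is the constant $\operatorname{diam}(\Omega_s)$, then also*

$$\mathbb E|\mathcal T|\le\Theta^n\left(\frac{\ln(N+1)}\delta\right)^{n/2}.\tag{9}$$

*Proof* Accuracy was proved in Lemma 1. To bound the size, we divide the simplices into classes to which Lemma 4 applies.

*Step 1: assignment to datapoints.* Starting from $S$, repeatedly select a remaining point $w$ with the least $\eta_w$, and remove all of its remaining neighbors, including $w$. Let $W$ be the set of selected points. It does not depend on the random weights, and no two distinct members are neighbors.

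Assign each simplex of $\mathcal T$ to the point $w$ whose selection first removes one of its vertices. A simplex assigned to $w$ has a vertex $v\sim w$, and each of its vertices $u$ satisfies $\eta_u\ge\eta_w$.

*Step 2: location of the simplex and its center.* Fix $w\in W$, and put $H=136\Lambda^3\rho(w)$. Let $\sigma$ be assigned to $w$, with vertex $v\sim w$, and apply Lemma 2 to $q_\sigma$. By (4) and (6),

$$0<R\le8\Lambda\rho(v)\le H,\qquad\|y-w\|\le R+16\Lambda\rho(w)\le2H.$$

Thus $\sigma$ lies within distance $3H$ of $w$.

For each $j\in J$, some vertex $u$ of $\sigma$ lies off the $j$th facet. By clearance and (6), $d_j(u)\ge\tau\rho(u)\ge\tau R/(8\Lambda)$. Since $2t_jd_j(u)\le R^2$, it follows that

$$t_j\le4\Lambda H/\tau.\tag{10}$$

*Step 3: classification of the centers.* Let $J'=\{j\in J\mid t_j\ge H/n\}$. For $j\in J'$, choose $\theta_j$ of the form $2^iH/n$, with $i\ge0$ an integer, such that $\theta_j\le t_j<2\theta_j$. By (10), there are at most $L=\log_2(8\Lambda n/\tau)$ possible values of $\theta_j$. Call $(J',(\theta_j)_{j\in J'})$ the *type* of $\sigma$. The number of possible types is at most

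$$\sum_{i=0}^n\binom FiL^i\le(3FL/n)^n.$$

For a given type, define the deterministic convex sets

$$X=\Bigl\{x\in\Omega_s\Bigm|\|x-w\|\le3H,\ \sum_{j\in J'}\theta_jd_j(x)\le H^2/2\Bigr\},$$

$$Z=\Bigl\{z_0+\sum_{j\in J'}s_j\nu_j\Bigm|\|z_0-w\|\le3H,\ \theta_j\le s_j\le2\theta_j\Bigr\}.$$

A simplex of this type is contained in $X$, by (6). Its center lies in $Z$, because the terms $t_j\nu_j$ with $j\notin J'$ have total length at most $H$. For $x,x'\in X$ and $z,z'\in Z$,

$$|\langle x-x',z-z'\rangle|\le36H^2+\sum_{j\in J'}\theta_j\bigl(d_j(x)+d_j(x')\bigr)\le37H^2.$$

Apply Lemma 4 with $A=37H^2$ and $\eta=\eta_w$, noting that

$$H^2/\eta_w=4\cdot136^2\,\Lambda^8\ln(1+N_w)/\delta.$$

Summation over the types and over $w$ gives

$$\mathbb E|\mathcal T|\le\left(\frac{C\Lambda^4FL}{n\sqrt\delta}\right)^n\sum_{w\in W}\bigl(\ln(1+N_w)\bigr)^{n/2}.\tag{11}$$

If $\rho=\operatorname{diam}(\Omega_s)$, all datapoints are neighbors and $|W|=1$. This proves (9).

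*Step 4: summation over $W$.* Fix $u\in S$. The members of $W$ that are neighbors of $u$ lie within distance $16\Lambda\rho(u)$ of it. They are not neighbors of one another, so by (4) their mutual distances exceed $16\Lambda\rho(u)/(17\Lambda^2)$. Comparing volumes of balls, there are at most $(35\Lambda^2)^n$ of them. Hence

$$\sum_{w\in W}N_w\le(35\Lambda^2)^nN.$$

For $s\ge1$ we have $\ln s\le(n/2)s^{2/n}$. The sum in (11) is therefore at most

$$(n/2)^{n/2}\sum_{w\in W}(1+N_w)\le2(n/2)^{n/2}(35\Lambda^2)^nN.$$

This proves (8). □

**Remark 2** Suppose that no interior datapoint lies in the affine hull of $n$ other datapoints. The omitted interior points can then be inserted one at a time, each splitting one simplex into $n+1$. An insertion does not increase the piecewise-linear interpolant of $\|x\|^2$, and so does not increase $e_{\mathcal T}$. Thus every interior datapoint can be made a vertex, with the same accuracy, at the cost of at most $nN$ further simplices.

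**Remark 3** Given $\rho$, the Delaunay triangulation is never needed. The lower simplices correspond to the vertices of the polyhedron $\{(\alpha,z)\mid q(v)\le\xi_v\text{ for all }v\in S\}$, which is almost surely simple. Starting from one vertex, reverse search [4] lists them in $O(nN|\mathcal T|)$ arithmetic operations, using $O(nN)$ working memory. By Markov's inequality, the size is at most twice the bound (8) with probability at least $1/2$.

## 4 Lower bounds

In this section, $\Omega_s=[0,1]^n$. The bounds apply to all triangulations on the given datasets, whether regular or not.

### 4.1 The optimal number of simplices per datapoint

We construct a small dataset that forces a triangulation to resolve almost all directions at once. The proof uses Maurey's sampling argument [18].

**Theorem 2** *Let $k\ge2$ be an integer with $8k^2<n$, let $0<\delta\le1$, and let $\rho=\sqrt n/2$. There is a dataset of clearance $3/(4\sqrt n)$ on which every $\delta$-Delaunay triangulation satisfies*

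$$|\mathcal T|\ge c^n\left(\frac n{k^2\delta}\right)^{(n-2k-n/k)/2}N.$$

*Proof* Put $a=\lfloor n/k\rfloor-1$ and $d=ka$, so that $n-2k<d\le n-k$. After a translation, write the points of the cube as $(s,u)$, where $s\in[0,1]^{n-d}$ and $u=(u_1,\dots,u_k)$, with each $u_i\in[-\frac12,\frac12]^a$.

Take a regular grid in $[-\frac18,\frac18]^a$ that includes its corners, has spacing at most $\sqrt\delta$, and has at most $(3/\sqrt\delta)^a$ points. The dataset consists of the vertices of $\Omega_s$ and $k$ families of points. In the $i$th family, $s$ is the $i$th unit vector, $u_i$ ranges over the grid, and the other blocks of $u$ vanish. Every nonzero distance from a datapoint to a facet is at least $3/8$, which gives the stated clearance. Also,

$$N\le2^n+k(3/\sqrt\delta)^a\le4^n\delta^{-a/2}.\tag{12}$$

Fix $y=(y_1,\dots,y_k)\in[-\frac18,\frac18]^d$. Let $x=(\bar s,y/k)$, where the first $k$ coordinates of $\bar s$ equal $1/k$ and the others vanish. For a datapoint $v=(s,u)$, define

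$$\phi(v)=\|u\|^2-2\langle y,u\rangle+\sum_{i=1}^ks_i\|y_i\|^2,\qquad r(v)=(u_i-s_iy_i)_{i=1}^k.$$

On the $k$ families, $\phi=\|r\|^2$. At the vertices of the cube, $\phi\ge d/8$ and $\|r\|^2\le25d/64$. Hence $\|r\|^2\le4\phi$ on $S$.

All datapoints have $s\in\{0,1\}^{n-d}$. Therefore $\|v-x\|^2-\phi(v)$ agrees on $S$ with an affine function of $v$, and has the same mean under every representation of $x$.

One representation gives mass $1/k$ to each family, and distributes it over the vertices of a grid cell containing $y_i$, with mean $y_i$. By Property 2, its mean value of $\phi$ is at most $a\delta/4$. Let $\mu$ be the barycentric coordinates of $x$ in a $\delta$-Delaunay triangulation $\mathcal T$. By Property 1,

$$\sum_v\mu_v\phi(v)\le a\delta/4+\delta\rho^2\le\delta n/2.$$

Consequently,

$$\sum_v\mu_vr(v)=0,\qquad\sum_v\mu_v\|r(v)\|^2\le2\delta n.$$

Draw $n$ independent vertices according to $\mu$, and let $(s',u')$ be their average. Since $r$ is linear, the expectation of $\sum_i\|u_i'-s_i'y_i\|^2$ is at most $2\delta$. This sum is thus at most $4\delta$ with probability at least $1/2$.

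For $i\le k$, the variable $s_i'$ has mean $1/k$ and variance at most $1/(kn)$. By Chebyshev's inequality, the probability that some $s_i'$ is less than $1/(2k)$ is at most $4k^2/n<1/2$. Some outcome therefore has all $s_i'\ge1/(2k)$ and

$$\sum_{i=1}^k\|y_i-u_i'/s_i'\|^2\le16k^2\delta.$$

A simplex has $\binom{2n}n\le4^n$ multisets of $n$ vertices. We have shown that $[-\frac18,\frac18]^d$ is covered by at most $4^n|\mathcal T|$ balls of radius $4k\sqrt\delta$, so

$$4^{-d}\le4^n|\mathcal T|\,\omega_d(4k\sqrt\delta)^d.$$

By (2) and $d\ge n/2$, this gives $|\mathcal T|\ge c^n(n/(k^2\delta))^{d/2}$. Divide by (12), and use $n/k^2>1$ and $d-a\ge n-2k-n/k$. □

**Corollary 1** *Let $\Phi(n,\delta)$ be the least number such that every dataset in $[0,1]^n$, with a $1$-Lipschitz sizing function and clearance $1/n$, has a $\delta$-Delaunay triangulation with at most $\Phi(n,\delta)N$ simplices. Then, uniformly for $0<\delta\le1$,*

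$$\Phi(n,\delta)=(n/\delta)^{(1/2+o(1))n}\qquad\text{as }n\to\infty.$$

*Proof* Theorem 1 gives $\Phi(n,\delta)\le(C\ln n)^n(n/\delta)^{n/2}$. For the lower bound, take $k=\lceil\ln n\rceil$ in Theorem 2. □

### 4.2 Pointwise relative error

The most immediate definition of a nearly Delaunay triangulation would require $e_{\mathcal T}\le\beta e$ for a constant $\beta$. This corresponds to letting $\Lambda\to\infty$ in Remark 1. It gives no improvement in the worst-case order of growth, however large $\beta$ is. The example is a small copy of the familiar configuration of points on skew lines.

**Theorem 3** *Let $n\ge3$, $\beta\ge1$, and let $M$ be a positive integer. There is a dataset, consisting of the vertices of the cube and at most $(n+1)M$ points of $[\frac14,\frac34]^n$, on which every triangulation with $e_{\mathcal T}\le\beta e$ has at least $M^{\lceil n/2\rceil}/2$ simplices.*

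*Proof* Put $k=\lceil n/2\rceil$. Take an $n$-simplex $P$ in the unit ball, choose $k$ disjoint edges of it, and divide each into $M$ equal parts. Scale $P$ by $\varepsilon\le1/4$, and translate the origin to the center of the cube, obtaining $P_\varepsilon$. The interior datapoints are the vertices and division points of $P_\varepsilon$.

By (3), $e\le\varepsilon^2$ on $P_\varepsilon$. Let $x\in P_\varepsilon$. Every vertex of the cube is at distance at least $1/2$ from $x$, so these vertices carry total barycentric weight at most $4\beta\varepsilon^2$ in a simplex of $\mathcal T$ containing $x$. If that simplex has a vertex of the cube, then, for small $\varepsilon$, the point $x$ is within $4\beta\sqrt n\,\varepsilon^2$ of the convex hull of at most $n$ interior datapoints.

After rescaling by $1/\varepsilon$, all such points $x$ lie within $4\beta\sqrt n\,\varepsilon$ of a fixed finite union of hyperplanes. For sufficiently small $\varepsilon$, independent of $\mathcal T$, at least half of the volume of $P_\varepsilon$ is therefore covered by simplices whose vertices are all interior datapoints.

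By affine independence, such a simplex has exactly two vertices on each chosen edge, together with the remaining vertex of $P_\varepsilon$ if $n$ is even. The two vertices on an edge are consecutive, since a datapoint between them would have $e_{\mathcal T}>0=e$. Each such simplex thus has volume $M^{-k}\operatorname{vol}(P_\varepsilon)$, and there are at least $M^k/2$ of them. □

### 4.3 Datapoints near the boundary

The dependence on clearance cannot be removed either. The example is a product of staircases, as in lower bounds for the complexity of unions of orthants [15].

**Theorem 4** *Let $n\ge5$, $\rho=\sqrt n/2$ and $0<\delta\le1/(4n)$, and let $M$ be a positive integer. There is a dataset of at most $2^n+nM$ points, with clearance $(4n)^{-M-2}$, on which every $\delta$-Delaunay triangulation has at least $M^{\lfloor(n-1)/2\rfloor}$ simplices.*

*Proof* Put $k=\lfloor(n-1)/2\rfloor$ and $\gamma=1/(4n)$, and group the first $2k$ coordinates into pairs. For $1\le i\le k$ and $1\le j\le M+1$, let $v_{i,j}$ have $i$th pair $(\gamma^j,\gamma^{M+2-j})$, last coordinate $1/2$, and all other coordinates zero. These points and the vertices of the cube form a dataset with the stated size and clearance.

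For $\mathbf j\in\{1,\dots,M\}^k$, let $x^{\mathbf j}$ have $i$th pair $2\gamma(\gamma^{j_i},\gamma^{M+1-j_i})$ for every $i$, last coordinate $1/2$, and any remaining coordinate zero. Consider a representation of $x^{\mathbf j}$. For each $i$, the points $v_{i,j}$ with $j\le j_i$ carry weight at most $2\gamma$, by the first coordinate of the pair. Those with $j>j_i$ carry weight at most $2\gamma$, by the second. The vertices of the cube thus carry weight at least $1-4k\gamma\ge1/2$, and so $e(x^{\mathbf j})\ge1/8$.

Let $x$ be the midpoint of $x^{\mathbf j}$ and $x^{\mathbf j'}$, where $j_i<j_i'$ for some $i$, and put $v=v_{i,j_i+1}$. Every coordinate of $x-v$ lies in $[0,2\gamma^2]$. Hence $x=(1-4\gamma^2)v+4\gamma^2y$ for a point $y$ of the cube. Representing $y$ by vertices of the cube, and applying (3) with $z=v$, gives $e(x)\le4\gamma^2n\le1/20$. Therefore

$$e_{\mathcal T}(x)\le\frac1{20}+\frac1{16}<\frac18.$$

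Since $e_{\mathcal T}\ge e$ and $e_{\mathcal T}$ is concave on each simplex, no simplex contains two of the $M^k$ points $x^{\mathbf j}$. □

## 5 Optimization algorithm

We now return to problem (1), with $\Omega_s=[0,1]^n$. Algorithm 2 follows the constant $K$ form of Δ-DOGS(Ω) [1], with two changes. It uses Algorithm 1 for the triangulation. In place of the feasible constraint projection, it spends at most one additional evaluation per iteration to maintain an explicit sizing function.

The algorithm keeps a partition $\mathcal Q^k$ of $\Omega_s$ into dyadic cubes, all of whose vertices belong to the current dataset $S^k$. It uses

$$\rho^k(x)=\max_{Q\in\mathcal Q^k}\left\{\tfrac12\operatorname{diam}(Q)-\operatorname{dist}(x,Q)\right\}.\tag{13}$$

---

**Algorithm 2** Scheme for solving (1) with nearly Delaunay triangulations

1. Set $k=0$, $S^0=\{0,1\}^n$ and $\mathcal Q^0=\{\Omega_s\}$. Evaluate $f$ and the $c_\ell$ on $S^0$.
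2. Apply Algorithm 1 to $S^k$ and $\rho^k$, with $\Lambda=1$ and fresh random variables, obtaining $\mathcal T^k$. Set $\hat e^k=\max_{\sigma\in\mathcal T^k}q_\sigma$.
3. Calculate continuous surrogates $p^k$ and $g_\ell^k$ for $f$ and the $c_\ell$.
4. Let $x_k$ be a global solution of
$$\min_{x\in\Omega_s}\ p^k(x)-K\hat e^k(x)\quad\text{subject to}\quad g_\ell^k(x)-K\hat e^k(x)\le0,\quad\ell=1,\dots,m.\tag{14}$$
If (14) is infeasible, stop and report that $\Omega$ is empty.
5. Evaluate $f$ and the $c_\ell$ at $x_k$. Add $x_k$ to the dataset if each $d_j(x_k)$ is either zero or at least $\rho^k(x_k)/(3\sqrt n)$.
6. Let $Q_k$ attain the maximum in (13) at $x_k$. If a vertex of one of its $2^n$ dyadic children is missing from the dataset, evaluate at one such vertex and add it. Otherwise, replace $Q_k$ by its children. Increment $k$ and return to step 2.

---

As in [1], the uncertainty $\hat e^k$ is a maximum of quadratics with Hessian $-2I$. Problem (14) therefore splits into one subproblem per simplex, obtained by replacing $\hat e^k$ with $q_\sigma$.

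**Assumption 1** The functions $f$ and $c_\ell$ are continuous, and $K>0$ is such that $|p^k-f|\le K\hat e^k$ and $|g_\ell^k-c_\ell|\le K\hat e^k$ on $\Omega_s$, for all $k$ and $\ell$.

**Remark 4** If $\|\nabla^2\phi\|\le2K$, Taylor's formula gives $|\sum_v\mu_v\phi(v)-\phi(x)|\le Ke_{\mathcal T}(x)$. By Lemma 1, Assumption 1 thus holds for piecewise-linear interpolation on $\mathcal T^k$ when the Hessians of $f$ and the $c_\ell$ have norm at most $2K$. It also holds for smooth interpolants when the Hessians of $p^k-f$ and $g_\ell^k-c_\ell$ have norm at most $2K$.

When $\Omega$ is nonempty, let $f^*$ be the optimal value of (1), and put

$$T(x)=\max\{f(x)-f^*,c_1(x),\dots,c_m(x)\}.$$

This function is nonnegative, and vanishes exactly on the set $X^*$ of global solutions. The counting argument below is the usual one for branch and bound with second-order bounds [9].

**Theorem 5** *Let $0<\delta\le1$, and suppose that Assumption 1 holds. Then Algorithm 2 has the following properties.*

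a. *Conditionally on the preceding iterations, $\mathbb E|\mathcal T^k|\le(C\ln n)^n(n/\delta)^{n/2}|S^k|$, where $|S^k|\le2^n+2k$.*

b. *If $\Omega$ is nonempty, (14) is always feasible, and for each $\varepsilon>0$ at most $2\cdot3^n(nK/\varepsilon)^{n/2}$ iterations have $T(x_k)>\varepsilon$. Every accumulation point of the $x_k$ is a global solution.*

c. *If, in addition, $X^*$ is finite and $T(x)\ge\kappa\operatorname{dist}(x,X^*)^2$ on $\Omega_s$ for some $\kappa>0$, the number of these iterations is $O(\ln(1/\varepsilon))$ as $\varepsilon\to0$.*

d. *If $\Omega$ is empty, the algorithm reports this after finitely many iterations.*

*Proof* The function $\rho^k$ is $1$-Lipschitz, and is at least $\operatorname{diam}(Q)/2$ on each $Q\in\mathcal Q^k$. By Property 2, it is a sizing function for $S^k$. It does not increase with $k$, so a datapoint keeps the clearance it had when it was added.

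The initial points, and those added in step 5, have clearance $1/(3\sqrt n)$. Consider a point $v$ added in step 6, and let $h$ be the side of $Q_k$. Then

$$\rho^k(v)\le\rho^k(x_k)+\operatorname{dist}(x_k,Q_k)+\operatorname{diam}(Q_k)=\tfrac32\sqrt n\,h.$$

The coordinates of $v$ are multiples of $h/2$, so it too has clearance $1/(3\sqrt n)$. Part a now follows from Theorem 1.

Suppose that $\Omega$ is nonempty. By Assumption 1, a solution of (1) is feasible for (14), with value at most $f^*$. Applying the assumption again at $x_k$, and then Lemma 1 and (13), gives

$$T(x_k)\le2K\hat e^k(x_k)\le4K\rho^k(x_k)^2\le K\operatorname{diam}(Q_k)^2.\tag{15}$$

A given cube serves as $Q_k$ at most $3^n$ times. There are at most $2(nK/\varepsilon)^{n/2}$ dyadic cubes with $K\operatorname{diam}(Q)^2>\varepsilon$. This proves the count in part b. It follows that $T(x_k)\to0$, and continuity gives the claim about accumulation points.

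For part c, inequality (15) gives $\operatorname{dist}(x_k,X^*)\le\sqrt{K/\kappa}\,\operatorname{diam}(Q_k)$. Since $\rho^k(x_k)>0$, we also have $\operatorname{dist}(x_k,Q_k)<\operatorname{diam}(Q_k)/2$. The number of cubes of a given size that can serve as $Q_k$ is thus bounded independently of that size. Only $O(\ln(1/\varepsilon))$ sizes have $K\operatorname{diam}(Q)^2>\varepsilon$.

Finally, if $\Omega$ is empty, then $\varepsilon_0=\min_{\Omega_s}\max_\ell c_\ell$ is positive. Whenever (14) is feasible, the argument for (15) gives $\varepsilon_0\le K\operatorname{diam}(Q_k)^2$. This can hold for only finitely many iterations. □

## 6 Conclusions

Nearly Delaunay triangulations remove the superlinear growth of Delaunay triangulations in every dimension, provided that accuracy is measured against a Lipschitz sizing function and that the clearance of the data is controlled. No new datapoints are required for the construction. The number of simplices falls from order $N^{\lceil n/2\rceil}$ to $O(N)$, and to $O((\ln N)^{n/2})$ for a fixed absolute tolerance. Theorems 3 and 4 show why the two provisos are needed.

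The dependence on dimension cannot be removed in the same way. In the setting of Corollary 1, the worst case requires $(n/\delta)^{(1/2+o(1))n}$ simplices per datapoint, and Algorithm 1 attains this.

The constants in the upper bound are large and have not been optimized, and no numerical experiments are reported, so the practical benefit in moderate dimensions remains to be assessed. In a fixed large dimension, Theorems 1 and 2, the latter with $k$ of order $\sqrt n$, place the optimal exponent of $1/\delta$ between $n/2-O(\sqrt n)$ and $n/2$; its exact value is left open. It would also be useful to update the weights locally as datapoints arrive, since Algorithm 2 redraws all of them at each iteration.
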